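\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Gs}{\mathcal{G}_s}
\DeclareMathOperator{\pa}{pa}

\title{Algebraic Criteria for Decomposing DP Problems\\ with Singular or Coupled Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon and discounted dynamic programming (DP) problems with linear dynamics over an arbitrary field. The state-space is a direct sum of blocks, the state cost is positive definite and additive over the blocks, and optimal policies are assumed to exist. Tsakiris and Tarraf showed that a condition on the range of the input map characterizes decomposability, provided that the state map is invertible and leaves each block invariant. Dropping both assumptions, we prove that the optimal cost is additive for every such state cost if and only if each connected component of the input range is driven by at most one block. For invariant blocks and a possibly singular state map, we determine exactly when each of the two decompositions of Tsakiris and Tarraf exists for every cost, and when it exists for some cost. These criteria do not depend on the horizon and can be checked by Gaussian elimination. For one prescribed cost over the binary field, in contrast, we show that deciding the existence of their first decomposition is coNP-complete in the discounted case, and PSPACE-complete for a finite horizon written in binary.
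\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Dynamic programming (DP) \cite{Bellman,Bertsekas} solves a control problem by computing its optimal cost at every state. If the state consists of several finite blocks, the size of the resulting table is the product of the block sizes. If the optimal cost is a sum of one term per block, this product is replaced by a sum. It is therefore useful to recognize this situation directly from the dynamics.

Structure in the dynamics and the stage cost does not usually carry over to the optimal cost \cite{KolPar}, and additive representations are mostly used as approximations \cite{Guestrin,KolJun,Sperl}. Some exact results are also known. Chen and Peng \cite{ChePen} characterize when the value of a \emph{fixed} policy in a multi-agent Markov decision process is, for all rewards, a sum of terms each determined by one agent's reward. McCurdy, Collins and Jensen \cite{McCurdy} give conditions for the continuous-time linear quadratic regulator to be decentralized, for certain $2\times2$ and circulant systems.

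The work closest to this one is that of Tsakiris and Tarraf \cite{TT}. They consider $x_{t+1}=Ax_t+Bu_t$ over an arbitrary field, with $A$-invariant blocks $\X_1,\dots,\X_r$ and an additive state cost, and they introduce two families of subproblems on the blocks. Their main result \cite[Theorems 1 and 2]{TT} is that the first family solves the original problem if
\begin{equation}
\label{Eq:Range}
\mathcal{R}(B)=\bigoplus_i\,[\mathcal{R}(B)\cap\X_i],
\end{equation}
and that this \emph{range condition} is also necessary if $A$ is invertible. For singular $A$, their necessary and sufficient conditions refer to the solution of the original problem.

We extend this result in three ways. The algebraic criteria below assume, as \cite{TT} does, that optimal policies exist. This is automatic over a finite field.
\begin{enumerate}
\item For arbitrary $A$ and $B$, with neither invertibility nor invariance, we characterize the systems whose optimal cost is additive for every additive cost (Theorem \ref{Thm:Parent}). For these systems optimal policies can be added as well. In contrast with \cite{ChePen}, the policy changes with the cost, and each term may depend on the whole cost.
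\item For invariant blocks and possibly singular $A$, we characterize the systems for which each family of \cite{TT} is a decomposition for every cost, and those for which it is one for some cost (Theorem \ref{Thm:Families}). The main result of \cite{TT} follows in a stronger form: when $A$ is invertible, mere additivity of the optimal cost, for one cost and one horizon, forces (\ref{Eq:Range}).
\item For invariant blocks and a prescribed cost, we give an exact test for the first decomposition that solves only the subproblems. It covers the discounted problem under a growth bound, and the finite horizons $1,\dots,T$ taken together (Theorem \ref{Thm:Fixed}). We also determine the complexity of the prescribed cost question over the binary field (Theorem \ref{Thm:Hard}). Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial time criterion once $A$ may be singular.
\end{enumerate}

Sections \ref{Sec:Setup} and \ref{Sec:Decomp} fix the problem and the notions of decomposition. The results are stated in Section \ref{Sec:Main} and proved in Section \ref{Sec:Derivation}. Section \ref{Sec:Examples} contains examples, and Section \ref{Sec:Future} lists what remains open.

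{\it Notation:} $\mathbb{R}_+$ is the set of nonnegative reals, $\mathbb{F}_2$ is the binary field, and $\mathcal{R}(B)$ is the range of $B$. Given $\X=\bigoplus_{i\in\I}\X_i$, we write $\rho_i$ for the projection onto $\X_i$. For $K\subseteq\I$ we set $\rho_K=\sum_{i\in K}\rho_i$ and $\X_K=\rho_K\X$. The number of indices $i$ with $\rho_ix\neq0$ is denoted by $|x|$. A subspace $\Sigma$ is \emph{split} if $\rho_i\Sigma\subseteq\Sigma$ for all $i$.

\section{Problem Setup \& Statement}
\label{Sec:Setup}

\subsection{Setup}

Throughout, $A:\X\to\X$ and $B:\mathcal{U}\to\X$ are linear maps between finite dimensional spaces over a field $\F$, and
\begin{equation}
\label{Eq:System}
x_{t+1}=Ax_t+Bu_t,\qquad \X=\X_1\oplus\dots\oplus\X_r,\qquad \I=\{1,\dots,r\}.
\end{equation}
Here $r\geq 2$ and the \emph{blocks} $\X_i$ are nonzero. The blocks are \emph{invariant} if $A\X_i\subseteq\X_i$ for all $i$. We assume this only where we say so. A \emph{cost} is an element of the set $\Gs$ of functions $g:\X\to\mathbb{R}_+$ such that
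\[
g(x)=0\Leftrightarrow x=0,\qquad g(x)=\sum_{i\in\I}g(\rho_ix)\quad\forall x\in\X .
\]
A \emph{horizon} is either finite, with times $0,\dots,T$ for some $T\geq1$ and with $\alpha=1$, or infinite, with times $0,1,\dots$ and a given discount $\alpha\in(0,1)$. We put $\Theta=T$ in the first case and $\Theta=1/(1-\alpha)$ in the second. In both cases $\sum_{t\geq s}\alpha^t\leq\alpha^s\Theta$ for $s\geq1$, where the sum runs over the horizon.

For a subspace $\Z\subseteq\X$, a \emph{$\Z$-trajectory} is a sequence $(x_t)$ whose \emph{increments} $x_{t+1}-Ax_t$ all lie in $\Z$. Its cost is $\sum_t\alpha^tg(x_t)\in[0,\infty]$. It is \emph{optimal} if no $\Z$-trajectory from the same $x_0$ is cheaper. The solutions of (\ref{Eq:System}) are the $\W$-trajectories, where
\[
\W=\mathcal{R}(B).
\]
Adding initial states and input sequences amounts to adding trajectories, so we phrase everything in terms of trajectories.

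\begin{prob}
\label{Prob:1}
Given $x\in\X$, minimize the cost over all $\W$-trajectories from $x$. The infimum is $J^*(x)$.
\end{prob}

\subsection{The DP Solution}

When several finite horizons are compared, a subscript $[s]$ indicates horizon $s$, with $J^*_{[0]}=g$. Separating the first step of a trajectory from the rest gives the Bellman equations
\begin{equation}
\label{Eq:Bellman}
J^*_{[s+1]}(x)=g(x)+\inf_{w\in\W}J^*_{[s]}(Ax+w),\qquad
J^*(x)=g(x)+\alpha\inf_{w\in\W}J^*(Ax+w)
\end{equation}
for the finite and infinite horizon, respectively.

\subsection{Problem Statement}

We ask when the solution of Problem \ref{Prob:1} can be assembled from one function per block. The question has three versions: for every cost, for at least one cost, and for a prescribed cost.

\section{DP Decompositions}
\label{Sec:Decomp}

\subsection{Two Families of Problems}

Put
\[
\W_i=\W\cap\X_i,\qquad \W^-=\bigoplus_{i\in\I}\W_i,\qquad \W^+=\bigoplus_{i\in\I}\rho_i\W .
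\]
Then $\W^-\subseteq\W\subseteq\W^+$, and (\ref{Eq:Range}) says that $\W=\W^-$. For invariant blocks, the first and second families of \cite{TT} are as follows. In both, the $i^{th}$ subproblem evolves in $\X_i$.

\begin{prob}[The restricted family]
\label{Prob:2}
Given $i\in\I$ and $x\in\X_i$, minimize the cost over all $\W_i$-trajectories from $x$. The infimum is $\bar J_i^*(x)$.
\end{prob}

\begin{prob}[The projected family]
\label{Prob:3}
Given $i\in\I$ and $x\in\X_i$, minimize the cost over all $\rho_i\W$-trajectories from $x$. The infimum is $J_i^*(x)$.
\end{prob}

A cost is \emph{admissible} for a horizon if optimal trajectories exist from all initial states in Problem \ref{Prob:1} and, when the blocks are invariant, in Problems \ref{Prob:2} and \ref{Prob:3}. Over a finite field every cost is admissible.

\subsection{Notions of Decomposition}

The following restates \cite[Definitions 1 and 2]{TT}.

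\begin{defnt}
\label{Def:Decomp}
Let the blocks be invariant. The restricted family is a \emph{decomposition} if, for every $x\in\X$, we have $J^*(x)=\sum_i\bar J_i^*(\rho_ix)$, and any optimal trajectories of the subproblems from $\rho_1x,\dots,\rho_rx$ add up to an optimal $\W$-trajectory. The same definition, with $J_i^*$ in place of $\bar J_i^*$, applies to the projected family.
\end{defnt}

The next notion requires neither invariance nor a choice of subproblems.

\begin{defnt}
Problem \ref{Prob:1} is \emph{separable} if $J^*(x)=\sum_iJ^*(\rho_ix)$ for all $x\in\X$.
\end{defnt}

Since $J^*(0)=0$, any identity $J^*(x)=\sum_if_i(\rho_ix)$ gives $J^*(\rho_ix)=f_i(\rho_ix)-f_i(0)$, and hence separability. Separability is thus necessary for every method that obtains $J^*$ by adding one function per block.

\section{Main Results}
\label{Sec:Main}

Call $K\subseteq\I$ a \emph{separator} if $\rho_K\W\subseteq\W$. Complements and intersections of separators are separators, so the minimal nonempty separators partition $\I$. We call them the \emph{components} of $\W$. The range condition says that all components are singletons.

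\begin{defnt}
An index $j\in\I$ is a \emph{parent} of the component $S$ if $\rho_SA\X_j\not\subseteq\W$.
\end{defnt}

Thus a parent of $S$ is a block whose effect on $\X_S$ cannot always be cancelled by the input. Our first result makes no assumption on $A$ or $B$.

\begin{thm}
\label{Thm:Parent}
Consider system (\ref{Eq:System}), with blocks that need not be invariant, and fix any one horizon. The following are equivalent:
\begin{enumerate}[(a)]
\item Each component of $\W$ has at most one parent.
\item For every admissible cost, Problem \ref{Prob:1} is separable, and for every $x$, any optimal $\W$-trajectories from $\rho_1x,\dots,\rho_rx$ add up to an optimal $\W$-trajectory from $x$.
\item For every admissible cost, Problem \ref{Prob:1} is separable.
\end{enumerate}
\end{thm}

\begin{remark}
If (a) holds and $\F$ is finite, the Bellman equation involves only $\sum_i|\F|^{\dim \X_i}$ unknowns. Indeed, for $x\in\X_j$,
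\begin{equation}
\label{Eq:Reduced}
J^*(x)=g(x)+\alpha\sum_{S\text{ with parent }j}\ \min_{w\in\W\cap\X_S}\ \sum_{i\in S}J^*\big(\rho_i(Ax+w)\big),
\end{equation}
and the finite horizon recursion reduces in the same way.
\end{remark}

We next characterize the two decompositions of \cite{TT} without assuming invertibility.

\begin{thm}
\label{Thm:Families}
Consider system (\ref{Eq:System}) with invariant blocks, and fix any one horizon.
\begin{enumerate}[(a)]
\item The restricted family is a decomposition for every admissible cost iff the projected family is a decomposition for every admissible cost, and this happens iff
\begin{equation}
\label{Eq:Every}
\text{for each }i\in\I,\qquad \rho_i\W\subseteq\W\quad\text{or}\quad A\X_i\subseteq\W .
\end{equation}
\item The restricted family is a decomposition for some admissible cost iff Problem \ref{Prob:1} is separable for some admissible cost, and this happens iff
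\begin{equation}
\label{Eq:Some}
\W\cap A\X\subseteq\W^- .
\end{equation}
\item The projected family is a decomposition for some admissible cost iff
\begin{equation}
\label{Eq:SomePlus}
\W^+\cap A\X\subseteq\W^- .
\end{equation}
\end{enumerate}
\end{thm}

The necessity of (\ref{Eq:Some}) for the restricted family appears, in an equivalent form, in \cite[Propositions 5 and 8]{TT}. That a projected decomposition gives a restricted one is \cite[Theorem 3]{TT}.

\begin{remark}
The conditions in Theorems \ref{Thm:Parent} and \ref{Thm:Families} can be checked by Gaussian elimination. To find the components, write a basis of $\W$ in reduced row echelon form, in coordinates adapted to the blocks. A vector of $\W$ is determined by its pivot coordinates, so $K$ is a separator iff each row lies in $\X_K$ or in $\X_{\I\setminus K}$. The components are therefore those of the graph that joins two blocks when some row is nonzero in both.
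\end{remark}

Theorem \ref{Thm:Families}(a) contains \cite[Theorem 1]{TT}, and the next statement contains \cite[Theorem 2]{TT}.

\begin{cor}
\label{Cor:Range}
Let the blocks be invariant and let $\W\subseteq A\X+\W^-$, as is the case when $A$ is invertible. For any one horizon and any one admissible cost, the following are equivalent: (a) the range condition holds; (b) the projected family is a decomposition; (c) the restricted family is a decomposition; (d) Problem \ref{Prob:1} is separable.
\end{cor}

For invariant blocks we can also identify the finest grouping of blocks that works for all costs. Call $i$ \emph{active} if $A\X_i\not\subseteq\W$, and let $K_S$ be the set of active indices in the component $S$.

\begin{cor}
\label{Cor:Finest}
Let the blocks be invariant and fix a horizon. For every admissible cost,
\begin{equation}
\label{Eq:Finest}
J^*(x)=\sum_{i\text{ not active}}g(\rho_ix)+\sum_SJ^*(\rho_{K_S}x).
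\end{equation}
A partition $\mathcal{P}$ of $\I$ satisfies $J^*(x)=\sum_{K\in\mathcal{P}}J^*(\rho_Kx)$ for all $x$ and all admissible costs iff each $K_S$ is contained in one of its parts.
\end{cor}

When (\ref{Eq:Some}) holds and (\ref{Eq:Every}) fails, whether the restricted family is a decomposition depends on the cost. To treat this case, for functions $f_i:\X_i\to\mathbb{R}_+$ and for $y,c\in\X_i$, put
\[
h_i(y)=\inf_{v\in\W_i}f_i(y+v),\qquad
\delta_i(c)=\inf_{x\in\X_i}\big[h_i(Ax+c)-h_i(Ax)\big]\in[-\infty,\infty),
\]
and consider the condition
\begin{equation}
\label{Eq:Test}
\sum_{i\in\I}\delta_i(\rho_iw)\geq0\qquad\forall w\in\W .
\end{equation}

\begin{thm}
\label{Thm:Fixed}
Let the blocks be invariant and let $g\in\Gs$.
\begin{enumerate}[(a)]
\item In the infinite horizon case, suppose that $\bar J_i^*\leq\gamma(1+g)$ on each $\X_i$ for some constant $\gamma$, as is true whenever $g$ is bounded. Then the restricted family is a decomposition iff (\ref{Eq:Test}) holds for $f_i=\bar J_i^*$.
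\item The restricted family is a decomposition for all of the horizons $1,\dots,T$ iff (\ref{Eq:Test}) holds for $f_i=\bar J^*_{i,[s]}$, for each $s=0,\dots,T-1$.
\end{enumerate}
\end{thm}

Each $\delta_i$ is computed on one block and is constant on cosets of $\W_i$. Over a finite field, (\ref{Eq:Test}) thus consists of $|\F|^{\dim\W-\dim\W^-}$ inequalities. Part (b) treats the horizons together because a decomposition at one horizon need not be one at a shorter horizon (Example \ref{Ex:Horizon}). Our last result shows that this distinction also affects complexity.

\begin{thm}
\label{Thm:Hard}
Let $\F=\mathbb{F}_2$. Given $A$, $B$, invariant blocks, and a table of the rational values of $g\in\Gs$ on each block, deciding whether the restricted family is a decomposition is
\begin{enumerate}[(a)]
\item coNP-complete for each fixed $T$, and for the infinite horizon with each fixed rational $\alpha$;
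\item PSPACE-complete when $T$ is part of the input and is written in binary.
\end{enumerate}
Both statements remain true when $A^2=0$, $\W^-=\{0\}$, and all blocks have dimension at most four.
\end{thm}

\section{Derivation of Results}
\label{Sec:Derivation}

We start with the sufficiency in Theorem \ref{Thm:Parent}. The idea is that the effects of different initial blocks can be kept, at each time, in disjoint sets of blocks.

\begin{prop}
\label{Prop:Suff}
Suppose each component has at most one parent, and let $g\in\Gs$ be such that optimal $\W$-trajectories exist from all states. Then Problem \ref{Prob:1} is separable, and any optimal $\W$-trajectories from $\rho_1x,\dots,\rho_rx$ add up to an optimal one from $x$.
\end{prop}

\begin{proof}
Let $\pa(i)$ be the parent of the component containing $i$, with $\pa(i)=1$ if there is none. For $K\subseteq\I$, the set $K'=\pa^{-1}(K)$ is a union of components. We claim that
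\begin{equation}
\label{Eq:Intertwine}
\rho_{K'}(Ax+w)-A\rho_Kx\in\W\qquad\forall x\in\X,\ w\in\W .
\end{equation}
Since $\rho_{K'}w\in\W$, by linearity we may take $w=0$ and $x\in\X_j$. If $j\notin K$, the expression equals $\sum_{S\subseteq K'}\rho_SAx$. If $j\in K$, it equals $-\sum_{S\not\subseteq K'}\rho_SAx$. In either case $j$ is not a parent of any component $S$ in the sum, so each term lies in $\W$. This proves (\ref{Eq:Intertwine}).

Put $I_{j,0}=\{j\}$ and $I_{j,t+1}=\pa^{-1}(I_{j,t})$. For each $t$, the sets $I_{1,t},\dots,I_{r,t}$ are disjoint and cover $\I$. If $(x_t)$ is a $\W$-trajectory from $x$, then by (\ref{Eq:Intertwine}) its \emph{$j^{th}$ part} $(\rho_{I_{j,t}}x_t)_t$ is a $\W$-trajectory from $\rho_jx$. As $g$ is additive, the cost of $(x_t)$ is the sum of the costs of its parts. Hence
\[
J^*(x)\geq\sum_jJ^*(\rho_jx).
\]
If the right side is infinite, equality holds and every trajectory from $x$ is optimal. Otherwise let $(\xi^j_t)_t$ be optimal from $\rho_jx$. Its $j^{th}$ part also starts at $\rho_jx$, so by optimality its other parts have zero cost and therefore vanish. Thus $\xi_t^j\in\X_{I_{j,t}}$ for all $t$. It follows that the $\W$-trajectory $(\sum_j\xi^j_t)_t$ from $x$ has cost $\sum_jJ^*(\rho_jx)$, which proves both claims.
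\end{proof}

All the costs that we construct for Theorems \ref{Thm:Parent} and \ref{Thm:Families} come from one family. For a split subspace $\Sigma$, define
\[
g_\Sigma(x)=|x|+M\cdot\#\{i:\rho_ix\notin\Sigma\},\qquad M=r\Theta+1 .
\]
Then $g_\Sigma\in\Gs$. We have $g_\Sigma(x)=|x|\leq r$ on $\Sigma$, and $g_\Sigma\geq M$ outside $\Sigma$.

\begin{prop}
\label{Prop:Costs}
Let $\Sigma$ be a split subspace, let $\Z$ be any subspace, and take $g=g_\Sigma$.
\begin{enumerate}[(a)]
\item An optimal $\Z$-trajectory exists from every state. In particular, $g_\Sigma$ is admissible.
\item If $A\X\subseteq\Sigma+\Z$, every optimal $\Z$-trajectory satisfies $x_t\in\Sigma$ for all $t\geq1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For a finite horizon the cost of a trajectory takes finitely many values. For the infinite horizon we use a standard linear compactness argument. For $x\in\X$, let $L(x)$ be the direct sum over $i$ of the smallest of the spaces $\{0\}\subseteq\Sigma\cap\X_i\subseteq\X_i$ that contains $\rho_ix$. Then $x\in L(x)$, we have $g_\Sigma\leq g_\Sigma(x)$ on $L(x)$, and $L$ takes finitely many values.

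Take $\Z$-trajectories $(x_t^k)_t$, $k=0,1,\dots$, from $x_0$ whose costs tend to the infimum. After passing to a diagonal subsequence, there are subspaces $L_t$ with $L(x_t^k)=L_t$ for all $k\geq t$. For $s\leq N$, let $\Omega_{s,N}$ be the set of initial segments $(x_0,\dots,x_s)$ of those $\Z$-trajectories from $x_0$ that satisfy $x_t\in L_t$ for all $t\leq N$. This is a finite dimensional affine space, and it is nonempty because of $(x^N_t)_t$. It decreases with $N$, so it equals a fixed nonempty set $\Omega_s$ for all large $N$.

For $N>s$, truncation maps $\Omega_{s+1,N}$ onto $\Omega_{s,N}$. Hence it maps $\Omega_{s+1}$ onto $\Omega_s$. Extending one step at a time, we obtain a $\Z$-trajectory with $x_t\in L_t$ for all $t$. Its cost up to time $N$ is at most the cost of $(x^k_t)_t$ for every $k\geq N$. Letting $k\to\infty$ and then $N\to\infty$ shows that it is optimal.

(b) By hypothesis, every state can be steered into $\Sigma$ in one step. If $x_s\notin\Sigma$ for some $s\geq1$, the cost incurred from time $s$ on is at least $\alpha^sM$. Keeping $x_0,\dots,x_{s-1}$ and remaining in $\Sigma$ afterwards lowers this to at most $\alpha^sr\Theta$. All costs are finite, so the trajectory was not optimal.
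\end{proof}

If $\Sigma$ is a complement of $\W$, Proposition \ref{Prop:Costs} forces the optimal trajectory to follow a linear feedback law. The next result chooses $\Sigma$ so that, under this feedback, two parents act on a common block. It is a block version of the classical fact that any two elements of a connected matroid lie in a common cocircuit \cite{Whitney}, \cite[Chapter 4]{Oxley}. We give a direct proof by basis exchange.

\begin{prop}
\label{Prop:Exchange}
Let $S$ be a component, and let $a,b\in\X$ satisfy $\rho_Sa\notin\W$ and $\rho_Sb\notin\W$. Then there are a split subspace $\Sigma$ with $\X=\Sigma\oplus\W$ and an index $l$ such that $\rho_lPa\neq0$ and $\rho_lPb\neq0$, where $P$ is the projection onto $\Sigma$ along $\W$.
\end{prop}

\begin{proof}
Let $\Q=\X/\W$, and let $\Q_i$, $\Q_K$, $\bar a$, $\bar b$ be the images of $\X_i$, $\X_K$, $a$, $b$. Since components are separators, $\Q$ is the direct sum of the spaces $\Q_K$ as $K$ runs over the components. Call a vector of $\Q$ \emph{local} if it lies in some $\Q_i$. Local vectors span $\Q$, so $\Q$ has bases of local vectors.

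Let $\Bs$ be such a basis. Write $v_\beta$ for the coordinate of $v$ at $\beta\in\Bs$, and call $\{\beta:v_\beta\neq0\}$ the support of $v$. Join two elements of $\Bs$ by an edge if both belong to the support of one local vector.

\emph{Step 1: the basis $\Bs\cap\Q_S$ of $\Q_S$ is connected in this graph.} Suppose it is the disjoint union of nonempty sets $\Bs'$ and $\Bs''$ with no edge between them, and let $\Q'$ and $\Q''$ be their spans. For $i\in S$ we then have $\Q_i\subseteq\Q'\cup\Q''$. A vector space is never the union of two proper subspaces, so $\Q_i\subseteq\Q'$ or $\Q_i\subseteq\Q''$. Let $K=\{i\in S:\Q_i\subseteq\Q'\}$. Both $K$ and $S\setminus K$ are nonempty, because the vectors of $\Bs'$ and $\Bs''$ are local. For $w\in\W$, the images of $\rho_Kw$ and $\rho_{S\setminus K}w$ lie in $\Q'$ and $\Q''$, and they sum to zero since $\rho_Sw\in\W$. Hence both images vanish. So $K$ is a separator, contradicting the minimality of $S$.

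\emph{Step 2: for some such basis, the supports of $\bar a$ and $\bar b$ meet.} By hypothesis both supports meet $\Bs\cap\Q_S$, so their distance $d$ in the graph is finite. Choose $\Bs$ to minimize $d$, and suppose $d\geq1$. Let $\beta_0,\dots,\beta_d$ be a shortest path from the support of $\bar a$ to that of $\bar b$, and let the local vector $v^s$ witness the edge $\beta_s\beta_{s+1}$. Since the path is shortest,
\[
\bar a_{\beta_1}=0,\qquad\bar b_{\beta_0}=0,\qquad v^s_{\beta_0}=0\quad(1\leq s<d).
\]
Replace $\beta_0$ by $v^0$. This gives another basis of local vectors. The expansions of $\bar b$ and $v^1,\dots,v^{d-1}$ are unchanged, while the coordinate of $\bar a$ at $\beta_1$ becomes $-\bar a_{\beta_0}v^0_{\beta_1}/v^0_{\beta_0}\neq0$. So $\beta_1,\dots,\beta_d$ joins the two supports in the new graph, contradicting the choice of $\Bs$. Hence $d=0$.

\emph{Step 3.} Take the basis of Step 2, lift each of its vectors to a vector lying in a single block, and let $\Sigma$ be the span of the lifts. Then $\Sigma$ is split and $\X=\Sigma\oplus\W$. The coordinates of $Pa$ and $Pb$ in the lifted basis are those of $\bar a$ and $\bar b$. Let $\X_l$ contain the lift of a common element of the two supports. The lifts are linearly independent, so $\rho_lPa\neq0$ and $\rho_lPb\neq0$.
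\end{proof}

\begin{prop}
\label{Prop:Nec}
Let $j\neq k$ be parents of the same component. For each horizon there are an admissible cost and states $x\in\X_j$, $y\in\X_k$ such that $J^*(x+y)<J^*(x)+J^*(y)$.
\end{prop}

\begin{proof}
Let $S$ be the component. Choose $x\in\X_j$ and $y\in\X_k$ with $\rho_SAx\notin\W$ and $\rho_SAy\notin\W$. Apply Proposition \ref{Prop:Exchange} to $Ax$ and $Ay$, take $g=g_\Sigma$, and put $\Phi=PA$. The only point of $Az+\W$ in $\Sigma$ is $\Phi z$. By Proposition \ref{Prop:Costs}, the optimal trajectory from any $z$ is therefore $(\Phi^tz)_t$, and
\[
J^*(z)=g(z)+\sum_{t\geq1}\alpha^t|\Phi^tz|<\infty .
\]
We have $g(x+y)=g(x)+g(y)$ because $j\neq k$. Also $|\Phi^t(x+y)|\leq|\Phi^tx|+|\Phi^ty|$ for every $t$. At $t=1$ this inequality is strict, since block $l$ is counted twice on the right and at most once on the left.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Parent}]
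Proposition \ref{Prop:Suff} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate, and Proposition \ref{Prop:Nec} gives (c)$\Rightarrow$(a).
\end{proof}

For the remainder of this section the blocks are invariant. We first put Definition \ref{Def:Decomp} in a more convenient form.

\begin{prop}
\label{Prop:Reform}
\begin{enumerate}[(a)]
\item For $g\in\Gs$ we have $\sum_iJ_i^*(\rho_ix)\leq J^*(x)\leq\sum_i\bar J_i^*(\rho_ix)$. The restricted family is a decomposition iff the second inequality is an equality for all $x$.
\item For admissible $g$, the projected family is a decomposition iff every optimal trajectory in Problem \ref{Prob:3} has all its increments in $\W$. In that case the restricted family is also a decomposition.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The map $\rho_i$ commutes with $A$, so it sends $\W$-trajectories to $\rho_i\W$-trajectories. Conversely, a sum of trajectories of the restricted subproblems, one for each $i$, is a $\W$-trajectory. Costs add in both cases, which gives the inequalities. If the second is an equality, a sum of optimal restricted trajectories has cost $J^*(x)$ and is optimal.

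(b) Suppose the projected family is a decomposition. Apply Definition \ref{Def:Decomp} to $x\in\X_i$, with the zero trajectory in the other subproblems. This shows that each optimal $\rho_i\W$-trajectory from $x$ is a $\W$-trajectory. Conversely, suppose the increments lie in $\W$. A sum of optimal projected trajectories is then a $\W$-trajectory of cost $\sum_iJ_i^*(\rho_ix)$. By (a), it is optimal and this cost is $J^*(x)$. Moreover, the increments in block $i$ lie in $\W\cap\X_i=\W_i$. So $\bar J_i^*=J_i^*$, and the last claim follows from (a).
\end{proof}

We will also use the following consequence of $g(x)=0\Leftrightarrow x=0$.
\begin{itemize}
\item[$(*)$] A $\Z$-trajectory from $x$ of cost $g(x)$ exists iff $Ax\in\Z$. In that case $(x,0,0,\dots)$ is the only optimal $\Z$-trajectory from $x$, and its increments are $-Ax,0,0,\dots$
\end{itemize}

\begin{proof}[Proof of Theorem \ref{Thm:Families}]
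(a) Assume (\ref{Eq:Every}), and consider an optimal trajectory of the $i^{th}$ projected subproblem. If $\rho_i\W\subseteq\W$, its increments lie in $\W$. If $A\X_i\subseteq\W$, then $A\X_i\subseteq\W_i\subseteq\rho_i\W$, and its increments lie in $\W$ by $(*)$. By Proposition \ref{Prop:Reform}(b), both families are decompositions.

Now suppose (\ref{Eq:Every}) fails at $i$. Choose $c\in\rho_i\W\setminus\W_i$ and $x\in\X_i$ with $Ax\notin\W_i$. Among the linear functionals on $\X_i$ that vanish on $\W_i$, those that vanish at $c$ and those that vanish at $Ax$ form two proper subspaces. Choose $\lambda$ outside both, and let $\Sigma=\ker(\lambda\circ\rho_i)$. This is a split hyperplane that does not contain $\W$, so $\Sigma+\W=\X$.

Take $g=g_\Sigma$. Some $\W$-trajectory from $x$ lies in $\Sigma$ from time $1$ on, whereas every $\W_i$-trajectory from $x$ has $\lambda(x_1)=\lambda(Ax)\neq0$. Hence
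\[
J^*(x)\leq g(x)+\alpha r\Theta<g(x)+\alpha M\leq\bar J_i^*(x).
\]
The restricted family is not a decomposition for this cost. By Proposition \ref{Prop:Reform}(b), neither is the projected family.

(b) A decomposition implies separability. Suppose Problem \ref{Prob:1} is separable for an admissible $g$, and let $Ax\in\W$. By $(*)$,
\[
\sum_iJ^*(\rho_ix)=J^*(x)=g(x)=\sum_ig(\rho_ix).
\]
Since $J^*\geq g$, we get $J^*(\rho_ix)=g(\rho_ix)$ for each $i$. This value is attained, so $(*)$ gives $A\rho_ix\in\W\cap\X_i$. Summing over $i$ yields $Ax\in\W^-$, which is (\ref{Eq:Some}).

Conversely, assume (\ref{Eq:Some}). The subspace $\Sigma=A\X+\W^-$ is split, because $A\X=\bigoplus_iA\X_i$. Take $g=g_\Sigma$. By Proposition \ref{Prop:Costs}(b) and the inclusion $A\X\subseteq\Sigma$,
\begin{equation}
\label{Eq:Incr}
\text{for every }\Z,\text{ the increments of optimal $\Z$-trajectories lie in }\Z\cap\Sigma .
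\end{equation}
Since $\W^-\subseteq\W$, we have $\W\cap\Sigma=(\W\cap A\X)+\W^-=\W^-$. An optimal $\W$-trajectory from $x$ is thus a sum of trajectories of the restricted subproblems. So $J^*(x)\geq\sum_i\bar J_i^*(\rho_ix)$, and Proposition \ref{Prop:Reform}(a) applies.

(c) Suppose the projected family is a decomposition for an admissible cost, and let $Ax\in\W^+$. Then $A\rho_ix\in\rho_i\W$ for each $i$. By $(*)$ and Proposition \ref{Prop:Reform}(b), $A\rho_ix\in\W_i$, so $Ax\in\W^-$. Conversely, assume (\ref{Eq:SomePlus}) and take $\Sigma$ and $g$ as in (b). Then $\W^+\cap\Sigma=(\W^+\cap A\X)+\W^-=\W^-$. Now (\ref{Eq:Incr}) with $\Z=\rho_i\W\subseteq\W^+$ verifies the criterion of Proposition \ref{Prop:Reform}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Range}]
The range condition implies (\ref{Eq:Every}), so (a)$\Rightarrow$(b). We have already seen that (b)$\Rightarrow$(c)$\Rightarrow$(d). If (d) holds, so does (\ref{Eq:Some}). Write $w\in\W$ as $w=y+v$ with $y\in A\X$ and $v\in\W^-$. Then $y\in\W\cap A\X\subseteq\W^-$, so $w\in\W^-$. This is (a).
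\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Finest}]
By invariance, the parents of $S$ are exactly the elements of $K_S$. Merge the blocks indexed by each nonempty $K_S$ into a single block. The spaces $\X_S$ still correspond to the components, and each component now has at most one parent. Proposition \ref{Prop:Suff} gives (\ref{Eq:Finest}), since $J^*=g$ on inactive blocks by $(*)$. The ``if'' part of the last claim follows from (\ref{Eq:Finest}), and the ``only if'' part follows from Proposition \ref{Prop:Nec}.
\end{proof}

We now turn to a prescribed cost. The next proof is the usual verification argument of DP \cite{Bertsekas}, combined with the observation that the worst state for a given $w$ can be chosen block by block.

\begin{proof}[Proof of Theorem \ref{Thm:Fixed}]
Put $f=\sum_if_i\circ\rho_i$ and $h=\sum_ih_i\circ\rho_i$. Then $h(y)=\inf_{v\in\W^-}f(y+v)$, and therefore $\inf_{w\in\W}f(y+w)=\inf_{w\in\W}h(y+w)$. The vectors $\rho_ix$ vary independently and $\rho_iA=A\rho_i$, so
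\[
\sum_i\delta_i(\rho_iw)=\inf_{x\in\X}\big[h(Ax+w)-h(Ax)\big].
\]
Hence (\ref{Eq:Test}) is equivalent to
\begin{equation}
\label{Eq:OneStep}
\inf_{w\in\W}f(Ax+w)=h(Ax)\qquad\forall x\in\X .
\end{equation}

(a) Take $f_i=\bar J_i^*$. Adding the Bellman equations of the subproblems gives $f(x)=g(x)+\alpha h(Ax)$. If $J^*=f$, comparison with (\ref{Eq:Bellman}) yields (\ref{Eq:OneStep}). Conversely, (\ref{Eq:OneStep}) gives $f(x_t)\leq g(x_t)+\alpha f(x_{t+1})$ along every $\W$-trajectory. By the growth bound,
\[
f(x_0)\leq\sum_{t<N}\alpha^tg(x_t)+\gamma\alpha^N\big(r+g(x_N)\big).
\]
If the trajectory has finite cost, the last term tends to zero as $N\to\infty$. Thus $f\leq J^*$, and Proposition \ref{Prop:Reform}(a) applies.

(b) Take $f_i=\bar J^*_{i,[s]}$, so that $\sum_i\bar J^*_{i,[s+1]}(\rho_ix)=g(x)+h(Ax)$. Suppose $J^*_{[s]}=f$, which is true for $s=0$. By (\ref{Eq:Bellman}), the corresponding equality at horizon $s+1$ holds iff (\ref{Eq:OneStep}) does. The claim follows by induction and Proposition \ref{Prop:Reform}(a).
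\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Hard}]
\emph{Upper bounds.} In the discounted case, the tables $\bar J_i^*$ are computable in polynomial time by linear programming \cite{PapTsi}, and hence so are the $\delta_i$. By Theorem \ref{Thm:Fixed}(a), a vector $w$ violating (\ref{Eq:Test}) certifies failure. For a finite horizon, failure is certified by a $\W$-trajectory of cost less than $\sum_i\bar J_i^*(\rho_ix_0)$. For fixed $T$ this can be checked in polynomial time. For $T$ in binary, we compute the tables by the DP recursion and guess the trajectory step by step, storing only current values. All numbers have polynomial length, so the problem is in PSPACE by Savitch's theorem.

\emph{The construction.} Let $\varphi(z,z',y)$ be a 3-CNF formula with $z,z'\in\mathbb{F}_2^k$, $k\geq1$, and auxiliary variables $y$. By adding tautological clauses, we may assume that every variable occurs. The formula defines a directed graph on $\mathbb{F}_2^k$, with an edge $z\to z'$ if $\varphi(z,z',y)$ holds for some $y$. We build a system with input $u=(e,z,z',y)$, where $e\in\mathbb{F}_2$. Its blocks and their updates are:
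\begin{itemize}
\item a \emph{flag} block $(p_0,q_0)$, updated to $(e,\,p_0)$;
\item for $s=1,\dots,k$, a \emph{memory} block $(e_s,p_s,q_s)$, updated to $(e,\,z'_s,\,p_s+z_s)$;
\item for each clause, two identical \emph{test} blocks, each overwritten by $e$ and the variables of the clause.
\end{itemize}
The blocks are invariant and have dimension at most four, and $A^2=0$. Every input coordinate is copied into at least two blocks, so $B$ is injective and $\W^-=\{0\}$. The restricted family is therefore a decomposition iff the zero input is optimal from every state.

Call the following block values \emph{forbidden}: the flag value $(1,0)$; a memory value with $e_s=q_s=1$; a test value with $e=1$ that violates its clause; and a nonzero test value with $e=0$. Let $N=\lceil(k+r)\Theta\rceil+1$. Forbidden values cost $N+k+1$. The flag values $(1,1)$ and $(0,1)$ cost $k$ and $N$, respectively. All other nonzero block values cost $1$. This instance is computable in polynomial time, also when $T$ is written in binary.

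Under the zero input, the cost after time $0$ is $\alpha g(Ax_0)$. We have $g(Ax)\leq N+k$ for all $x$, and $g(Ax)\geq N$ when $p_0=1$. We record three facts.

\emph{(i) If the graph has a walk with one edge for each step of the horizon, the decomposition fails.} Let the walk be $z^0,z^1,\dots$, with witnesses $y^0,y^1,\dots$ Start with $p_0=1$ and $(p_1,\dots,p_k)=z^0$, and apply $u_t=(1,z^t,z^{t+1},y^t)$. At all times $t\geq1$ the flag is $(1,1)$ and no value is forbidden. The cost after time $0$ is at most $\alpha\Theta(k+r)<\alpha N$, which beats the zero input.

\emph{(ii) Along an optimal trajectory, no forbidden value occurs at a time $t\geq1$.} Otherwise the cost from time $t$ on is at least $\alpha^t(N+k+1)$. Using the zero input from time $t-1$ on would lower it to at most $\alpha^t(N+k)$. In view of the test blocks, each input along an optimal trajectory is therefore either zero, or has $e=1$ and satisfies $\varphi$.

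\emph{(iii) If the decomposition fails at the finite horizon $T$, the graph has a walk with $T$ edges.} Take an optimal trajectory that beats the zero input. Its cost after time $0$ is less than $N+k$. By (ii), the flag is never $(1,0)$ after time $0$, so a zero input is never followed by a nonzero one. Hence the nonzero inputs are $u_0,\dots,u_{\tau-1}$ for some $1\leq\tau\leq T$, and the flag is $(1,1)$ at time $1$. If $\tau<T$, the flag is $(0,1)$ at time $\tau+1\leq T$. These two flag values alone cost $k+N$, a contradiction. So $\tau=T$ and every input satisfies $\varphi$. As no memory value is forbidden, the $z$ part of $u_t$ equals the $z'$ part of $u_{t-1}$ for $1\leq t<T$. The inputs thus describe a walk with $T$ edges.

\emph{Hardness in (a).} Start from any 3-CNF formula in $y$, and let $z,z'$ occur only in tautological clauses. If the formula is satisfiable, the graph has infinite walks and the decomposition fails by (i). If it is not, the zero input is optimal by (ii). This reduces unsatisfiability to our problem.

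\emph{Hardness in (b).} By (i) and (iii), it suffices to show that deciding whether a walk with $T$ edges exists is PSPACE-hard. This is a variant of reachability in succinctly described graphs \cite{PapYan}, and we include the short reduction. Fix a deterministic polynomial space machine that always halts, together with its input. Encode configurations by $b$ bits, and let $\sigma$ be the successor map, taken to fix halting configurations and invalid encodings. The computation from the initial configuration $c_0$ halts in fewer than $2^b$ steps.

The vertices are the pairs $(c,\nu)$ with $0\leq\nu<2^b$. There is an edge $(c,\nu)\to(\sigma(c),\nu+1)$ for $\nu<2^b-1$, and an edge $(c,2^b-1)\to(c_0,0)$ when $c$ is accepting. The edge relation has a circuit of polynomial size, and hence a description $\varphi$ in which $y$ lists the gate values. If the machine accepts, the graph has a cycle. Conversely, a walk with $T=2^{b+1}$ edges reaches $(c_0,0)$ within its first $2^b$ edges, and the next $2^b$ edges show that the machine accepts. Since PSPACE is closed under complement, the proof is complete.
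\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

The first example is separable for every cost, although its blocks are not invariant and it violates the range condition.

\begin{example}
Over a finite field, take $2k$ one dimensional blocks $y_s,z_s$, with $k\geq2$ and $s$ read modulo $k$. Writing $+$ for the next time step, let
\[
y_s^+=y_{s-1}+z_{s+1}+u_s,\qquad z_s^+=z_{s+1}+u_s .
\]
Here $\W^-=\{0\}$, and the coordinates cannot be grouped into two or more invariant blocks. The components are the pairs $\{y_s,z_s\}$. The variable $z_{s+1}$ enters this pair along $\W$, so the only parent of the pair is $y_{s-1}$, and Theorem \ref{Thm:Parent} applies. Using subscripts for restrictions to blocks, (\ref{Eq:Reduced}) becomes
\[
J^*_{z_s}=g_{z_s},\qquad J^*_{y_{s-1}}(a)=g_{y_{s-1}}(a)+\alpha\min_{u\in\F}\big[J^*_{y_s}(a+u)+g_{z_s}(u)\big].
\]
This has $k|\F|$ unknowns in place of $|\F|^{2k}$. If $z_{s+1}$ is deleted from the equation for $z_s^+$, it becomes a second parent. Separability then fails, at each horizon, for some cost.
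\end{example}

The second example distinguishes separability from both decompositions, and the two decompositions from each other.

\begin{example}
Let $\X=\mathbb{F}_2^2$ with the coordinate axes as blocks, let $A=\mathrm{diag}(1,0)$, and let $\W$ be spanned by $(1,1)$. The single component has one parent, so Problem \ref{Prob:1} is separable for every cost. Condition (\ref{Eq:SomePlus}) fails, so the projected family is never a decomposition. Condition (\ref{Eq:Some}) holds and (\ref{Eq:Every}) fails, so for the restricted family the answer depends on the cost. With $g(1,0)=a$ and $g(0,1)=b$, the infinite horizon problem has $\delta_1(1)=-a/(1-\alpha)$ and $\delta_2(1)=b$. By Theorem \ref{Thm:Fixed}, the restricted family is a decomposition exactly when $(1-\alpha)b\geq a$.
\end{example}

The third example shows that, for a prescribed cost, shortening the horizon can destroy a decomposition.

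\begin{example}
\label{Ex:Horizon}
Over $\mathbb{F}_2$, take two blocks $(p_1,q_1)$ and $(p_2,q_2)$, updated to $(0,\,p_1+u)$ and $(u,\,p_2)$. Let $g=p_1+2q_1+p_2+2q_2$, with the bits read as integers. Since $\W^-=\{0\}$, the restricted family uses only the zero input.

For $T=1$, start with $p_1=1$ and all other bits zero. The next state costs $2$ if $u_0=0$ and $1$ if $u_0=1$, so the restricted family is not a decomposition. For $T=2$ and any initial state, setting $u_1=1$ adds $3$ to the cost, while setting $u_0=1$ saves at most $2$ in the first block and adds $3$ in the second. The zero input is optimal, so the restricted family is a decomposition.

Hence the ``only if'' part of \cite[Lemma 1]{TT}, and the monotonicity in $T$ stated in \cite[Remark 4]{TT}, can fail for singular $A$. Theorems 1--3 of \cite{TT} are unaffected. They follow from Theorem \ref{Thm:Families}, Corollary \ref{Cor:Range} and Proposition \ref{Prop:Reform}, whose proofs do not use that lemma.
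\end{example}

\section{Future Work}
\label{Sec:Future}

For blocks that are not invariant, we have characterized separability for every cost, but not separability for some cost or for a prescribed cost. The necessity proof in Theorem \ref{Thm:Parent} uses discontinuous costs, and over the reals it would be useful to have the corresponding criterion for quadratic costs at a given horizon. That proof also uses complements of subspaces, so systems over rings such as $\mathbb{Z}/4\mathbb{Z}$ will need a different argument.

\end{document}
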